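# What Does Correlation-Based Retrieval Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation-based transductive learning (CTL) picks fine-tuning data by cosine similarity to the task, measured under the current Gaussian process posterior. It was introduced as a simple relative of information-based transductive learning (ITL) and does almost as well in experiments, but no guarantee for it is known. We ask: *what does CTL converge to, and how fast?* We show that CTL eventually predicts a target at least as well as the best *non-negative* combination of pool points, and in general no better. Its worst-case rate is exactly $1/\log n$. On a pool of $O(1/\epsilon)$ unit vectors in $\mathbb R^4$, it needs $e^{\Omega(1/\epsilon)}$ labels to reach variance $\epsilon$, while ITL needs $O(1/\epsilon)$. For linearly independent pools that contain a point similar to the target, we determine the limiting design and the exact asymptotic variance. We also characterize the kernels for which CTL always reaches the irreducible uncertainty. The only such Matérn kernels are those on the line with smoothness at most $1/2$.

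## 1 Introduction

Data for few-shot fine-tuning is commonly retrieved by cosine similarity between embeddings. This ignores what has already been retrieved, and so it tends to return redundant examples. A natural remedy is to measure similarity after conditioning on the earlier selections.

Hübotter et al. (2024a) formalize this remedy within *transductive active learning*, where an unknown function $f$ is to be predicted on a target space $\mathcal A$ from noisy labels $y_x$ in a sample space $\mathcal S$. Given past data $\mathcal D_n$, they consider two rules:

$$x_{n+1}\in\arg\max_{x\in\mathcal S}\ \mathrm I(f_{\mathcal A};y_x\mid\mathcal D_n),\tag{ITL}$$

$$x_{n+1}\in\arg\max_{x\in\mathcal S}\ \sum_{a\in\mathcal A}\mathrm{Cor}[f_x,f_a\mid\mathcal D_n].\tag{CTL}$$

They prove a convergence rate for ITL and evaluate CTL empirically. On CIFAR-100, CTL comes within two accuracy points of ITL and is well ahead of random sampling.

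**From information to correlation.** For a single target $a$, ITL maximizes $\mathrm{Cor}[y_x,f_a\mid\mathcal D_n]^2$. CTL drops the square and drops the noise. Neither change affects the first selection when embeddings are normalized and similarities are non-negative. We study what happens afterwards:

<p align="center"><i>What can be learned by always retrieving the most correlated point,<br>and how many labels does it take?</i></p>

Dropping the square changes the limit, and dropping the noise can make convergence exponentially slower.

**Contributions.**

- We give the first convergence guarantee for CTL that we know of. It needs no submodularity and does not depend on the dimension or the size of the pool (Theorem 3.1).
- We show that its logarithmic rate is tight, already for a linear kernel in four dimensions (Theorem 3.2).
- We find the exact asymptotics on linearly independent pools (Theorem 3.3) and characterize the kernels for which CTL is always consistent (Theorem 3.4).
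- We show what remains true with several targets, and which change to the rule repairs which defect (Section 4).

## 2 Preliminaries

We identify points with their embeddings. These are unit vectors in a real Hilbert space, and $k(x,x')=\langle x,x'\rangle$. Let $f\sim\mathcal{GP}(0,k)$, and let labels carry independent $\mathcal N(0,\rho^2)$ noise with $\rho>0$.

The target space $\mathcal A$ is finite. The sample space, or *pool*, $\mathcal S$ is compact. Both are nonempty, and pool points may be selected repeatedly. A subscript $n$ denotes conditioning on $\mathcal D_n$, and $\sigma_n^2(x)=k_n(x,x)$. Ties are broken in any fixed way that ignores the labels, so the selected sequence is deterministic.

**Irreducible and conic uncertainty.** For finitely supported $\lambda:\mathcal S\to\mathbb R$, write $f_\lambda=\sum_x\lambda_xf_x$. Define

$$\eta^2(a)=\inf_{\lambda}\mathrm{Var}[f_a-f_\lambda],\qquad \eta_+^2(a)=\inf_{\lambda\ge0}\mathrm{Var}[f_a-f_\lambda].$$

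The first quantity is the *irreducible uncertainty* $\mathrm{Var}[f_a\mid f_{\mathcal S}]$, the squared distance from $a$ to the span of the pool. We call the second the *conic uncertainty*. It is the squared distance to the convex cone generated by the pool. A rule is *consistent* if $\sigma_n^2(a)\to\eta^2(a)$ for all $a\in\mathcal A$.

**Collected information.** Let

$$\ell_n=\frac{\sigma_n^2(x_{n+1})}{\rho^2+\sigma_n^2(x_{n+1})},\qquad \Lambda_n=\sum_{t<n}\ell_t.$$

Up to a constant factor, $\Lambda_n$ is the information $I_n=\mathrm I(f;y_{1:n})$ collected about the whole function. Precisely (Appendix A),

$$\log\Big(1+\frac n{1+\rho^2}\Big)\le\Lambda_n\le 2I_n\le(1+\rho^{-2})\Lambda_n.\tag{1}$$

## 3 Main Results on Correlation-Based Transductive Learning

### 3.1 Gaussian Process Setting

**Convergence to conic uncertainty.** We begin with a single target.

**Theorem 3.1 (Bound on marginal variance for CTL).** *Let $\mathcal A=\{a\}$. For every finitely supported $\lambda\ge0$ and every $n\ge1$, CTL satisfies*

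$$\sigma_n^2(a)\le\mathrm{Var}[f_a-f_\lambda]+\frac{4\|\lambda\|_1^2}{\Lambda_n}.\tag{2}$$

*In particular, $\lim_n\sigma_n^2(a)\le\eta_+^2(a)$. If $\mathcal S$ is finite, then also $\sigma_n^2(a)\le\eta_+^2(a)+C/\sqrt n$, with $C$ depending on $\mathcal S$, $a$ and $\rho$.*

The proof is in Appendix B.1. The bound measures progress per unit of collected information rather than per label. By (1), its last term is always $O(1/\log n)$.

The conic uncertainty cannot be replaced by anything smaller. Take the Gaussian kernel on $\mathbb R^d$, a compact convex pool with nonempty interior, and a target outside it. Then $\eta(a)=0$. However, CTL selects the nearest pool point $x^*$ in every round, so its variance tends to $1-k(x^*,a)^2=\eta_+^2(a)>0$ (Appendix B.1). Here conditioning has no effect on what is retrieved.

**The logarithm is necessary.** The next result shows that CTL can be slow even when the target is a positive combination of just two pool points.

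**Theorem 3.2 (Exponential lower bound in dimension four).** *For every $\rho>0$ and $n\ge1$, there are a target $a$ and a pool of at most $2\log_2n+4$ unit vectors in $\mathbb R^4$ such that:*

1. *every pool point has positive similarity to $a$;*
2. *$a=\frac56(v^++v^-)$ for two pool points $v^\pm$;*
3. *under every tie-breaking rule, CTL has*

$$\sigma_n^2(a)\ge\frac1{1+3\rho^{-2}+7\log n}.$$

*The same holds for a pool of $2n+2$ vectors on which the first $n$ selections of CTL are distinct.*

On these pools, ITL has $\sigma_n^2(a)\le12(1+\rho^2)/n$ (Proposition 4.2). Theorems 3.1 and 3.2 together show that, for fixed $\rho$ and over pools with property 2, the worst-case number of labels that CTL needs to reach variance $\epsilon$ is $e^{\Theta(1/\epsilon)}$. Forbidding repeated selections does not remove the lower bound.

The construction (Appendix B.2) uses a sequence of mirror-image pairs of decoys. Sampling one pair raises the correlation of the next pair just enough for it to take over. The decoys become almost perfectly predictable, so their labels carry little information. Correlation is scale-invariant and does not register this.

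**The limiting design.** For finite $\mathcal S$ with invertible kernel matrix $K$, let $w=K^{-1}(k(x,a))_{x\in\mathcal S}$ be the *kriging weights* of $a$. Let $n_x$ be the number of selections of $x$ in the first $n$ rounds, and let $\|\lambda\|_0$ be the number of nonzero entries of $\lambda$.

**Theorem 3.3 (Exact asymptotics of CTL).** *Let $\mathcal A=\{a\}$, let $\mathcal S$ be finite with $K$ invertible, and suppose that $k(x,a)>0$ for some $x\in\mathcal S$. Let $\mathcal E$ consist of the observations at points that CTL selects only finitely often. Let $\lambda$ attain*

$$\sigma_\infty^2=\min_{\lambda\ge0}\mathrm{Var}[f_a-f_\lambda\mid\mathcal E].$$

*Then $\lambda\ne0$, and*

$$\frac{n_x}n\to\frac{\lambda_x^2}{\|\lambda\|_2^2},\qquad n\big(\sigma_n^2(a)-\sigma_\infty^2\big)\to\rho^2\|\lambda\|_0\|\lambda\|_2^2.$$

*CTL is consistent if and only if $w\ge0$, and in that case $\lambda=w$.*

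The proof is in Appendix B.3. The best allocation is $n_x\propto|w_x|$, with constant $\rho^2\|w\|_1^2$ (Elfving, 1952). Uniform random sampling has constant $\rho^2|\mathcal S|\,\|w\|_2^2$.

Hence, in the setting of the theorem, if no kriging weight is zero then **CTL is either inconsistent or has exactly the asymptotic variance of random sampling**. Squaring the weights overshoots the best allocation at the same cost as ignoring them.

**Which kernels are safe?**

**Theorem 3.4 (Kernels for which CTL is always consistent).** *Let $k$ be strictly positive definite, and suppose that each point of its domain is positively correlated with some other point. The following are equivalent:*

1. *CTL is consistent for all disjoint finite $\mathcal A$ and $\mathcal S$.*
2. *The same holds whenever $|\mathcal A|=1$.*
3. *The inverse of every kernel matrix has non-positive off-diagonal entries.*

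*For $d\ge2$, these conditions fail for every continuous stationary kernel on $\mathbb R^d$ with a spectral density that is bounded away from zero near the origin. On $\mathbb R$, they fail for the Gaussian kernel, and they hold for the Matérn-$\nu$ kernel exactly when $\nu\le1/2$.*

The proof is in Appendix B.4.

### 3.2 Agnostic Setting

These results do not require $f$ to be random. Suppose that the labels are generated, with the same noise, by a fixed $f^\star$ in the unit ball of the reproducing kernel Hilbert space (RKHS) of $k$. Let $\mu_n$ be the posterior mean of the Gaussian process model.

**Proposition 3.5 (Prediction error from CTL's data, following Donoho, 1994).** *We have*

$$\sup_{\|f^\star\|_k\le1}\mathbb E\big[(\mu_n(a)-f^\star(a))^2\big]=\sigma_n^2(a).$$

*Moreover, every estimator of $f^\star(a)$ from these labels errs by at least $\sigma_n(a)$ with probability at least $0.15$, for some $f^\star$ in the unit ball.*

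The proof is in Appendix B.5. The lower bound of Theorem 3.2 is therefore a property of the retrieved data, and no training procedure can avoid it.

## 4 Consequences for Few-Shot Fine-Tuning

**Batches.** Posterior covariances do not depend on labels. While the embeddings, pool and targets stay fixed, batch selection via conditional embeddings (Hübotter et al., 2024a) selects the same sequence as the sequential rule. All results above apply to it.

**Several targets.** Summing correlations merges the targets into a single query, and only a single mixture of them is guaranteed to be learned.

**Proposition 4.1 (CTL learns one mixture of the targets).** *Suppose that each $a\in\mathcal A$ admits $\lambda^a\ge0$ with $\|\lambda^a\|_1\le L$ and $\mathrm{Var}[f_a-f_{\lambda^a}]\le\epsilon$. Then for every $n\ge1$, some convex combination $\bar f$ of $\{f_a\}_{a\in\mathcal A}$ satisfies*

$$\mathrm{Var}_n[\bar f]\le\epsilon+L\sqrt{8/\Lambda_n}.$$

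*On the other hand, let $\mathcal A$ consist of $m$ orthonormal vectors, and let the pool contain $\mathcal A$ and its normalized sum. Then CTL has $\sigma_n^2(a)>1-1/m$ for all $n$ and all $a\in\mathcal A$.*

**Repairing the rule.** The square and the noise can be restored separately, and each repairs one defect.

**Proposition 4.2 (Sign and noise).** *Let $\mathcal A=\{a\}$. Greedily maximizing each score below gives $\sigma_n^2(a)\le\mathrm{Var}[f_a-f_\lambda]+4\|\lambda\|_1^2/T_n$ for all admissible $\lambda$.*

| Score | Admissible $\lambda$ | $T_n$ |
|---|---|---|
| $\mathrm{Cor}_n[f_x,f_a]$ (CTL) | non-negative | $\Lambda_n$ |
| $\mathrm{Cor}_n[f_x,f_a]^2$ | all | $\Lambda_n$ |
| $\mathrm{Cor}_n[y_x,f_a]$ | non-negative | $n/(1+\rho^2)$ |
| $\mathrm{Cor}_n[y_x,f_a]^2$ (ITL) | all | $n/(1+\rho^2)$ |

*The sign restriction in the third row cannot be removed. The second rule can still be logarithmically slow: for fixed $\rho$ and each $n\ge2$, it has $\sigma_n^2(a)=\Omega(1/\log n)$ on a pool of $O(\log n)$ points with non-negative pairwise similarities, in which $a$ is the normalized sum of two orthogonal pool points.*

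Both propositions are proved in Appendix B.6.

**When is CTL harmless?** While the selected points keep a posterior variance of constant order, $\Lambda_n$ grows linearly and (2) matches the bound for ITL up to a constant.

The sign restriction can also be mild. For $N$ independent uniform unit vectors in $\mathbb R^p$, the theorem of Wendel (1962) gives $\eta_+(a)=0$ with probability $\mathbb P[\mathrm{Bin}(N,\frac12)\ge p]$. Such a pool reaches the target with about $2p$ points rather than $p$. These observations are consistent with the good few-shot performance reported for CTL.

## 5 Related Work

**Transductive active learning.** For finite $\mathcal S\subseteq\mathcal A$, Hübotter et al. (2024a) show that ITL has $\sigma_n^2\le\eta^2+C\gamma_n/\sqrt n$, where $\gamma_n$ is the maximal information gain. Hübotter et al. (2024b) treat further instances and a variance-based rule under submodularity assumptions, and keep CTL as a heuristic. Hübotter et al. (2025) show that unconditioned nearest-neighbor retrieval selects redundant data. Mussmann (2026) determines, up to a constant, the approximation ratio of greedy variance minimization. The convergence guarantees in these works concern rules that greedily optimize their own measure of error, which CTL does not. We include the ITL row of Proposition 4.2 only for comparison.

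**Greedy approximation.** Without noise, maximizing squared posterior correlation is orthogonal least squares (Chen et al., 1989). Non-negative greedy methods are studied by Locatello et al. (2017) and Nguyen et al. (2019). The recursion behind (2) is the one used by Barron et al. (2008) for the orthogonal greedy algorithm. With noise, each step achieves only a fraction $\ell_n$ of the progress of a projection. Theorem 3.2 shows that this fraction can stay of order $1/n$.

**Non-negative weights.** Positivity of kriging weights is imposed deliberately in positive kriging (Barnes and Johnson, 1984) and in non-negative kernel regression (Shekkizhar and Ortega, 2020). In CTL it arises from the choice of data, although the predictor is unconstrained.

Condition 3 of Theorem 3.4 is total positivity of order two (Karlin and Rinott, 1983). Its link to Green functions of Markov processes is known (Eisenbaum and Kaspi, 2006). Our test of this condition for stationary kernels uses classical ideas from Dirichlet forms (Beurling and Deny, 1959). The new part is its equivalence with the consistency of CTL.

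## 6 Limitations

**Fixed embeddings.** We assume normalized embeddings and constant noise variance. We do not model retraining the embeddings, or resampling the pool and targets, between batches.

**Scope of the sharp results.** Theorem 3.2 is a worst-case result, and its later decoys are nearly antipodal. We do not know whether it holds in dimension three, or when all pairwise similarities are non-negative. Theorem 3.3 needs linearly independent embeddings. We do not claim that the $C/\sqrt n$ bound of Theorem 3.1 or the rate of Proposition 4.1 is tight.

## 7 Conclusion and Future Work

Retrieval by posterior cosine similarity is governed by the cone of the pool rather than its span, and it can need exponentially more labels than ITL. Adding $\rho^2$ to the variance in its denominator removes the exponential gap, and squaring the score removes the sign restriction. It would be interesting to find the limiting design when the pool is much larger than the embedding dimension. There we do not know whether the selection frequencies converge at all.

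# Appendices

## A Background

The posterior kernel is $k_n(x,x')=\langle x,\Sigma_nx'\rangle$, where $\Sigma_n=(I+\rho^{-2}\sum_{t\le n}x_tx_t^\top)^{-1}$. Hence

$$\frac{\rho^2}{\rho^2+n}\le\sigma_n^2(x)\le1,\qquad k_{n+1}(x,x')=k_n(x,x')-\frac{k_n(x,x_{n+1})\,k_n(x_{n+1},x')}{\rho^2+\sigma_n^2(x_{n+1})}.\tag{3}$$

It follows that $\ell_t\ge1/(\rho^2+t+1)$, which gives the first inequality of (1). With $s_t=\sigma_t^2(x_{t+1})/\rho^2\le\rho^{-2}$, we have $2I_n=\sum_{t<n}\log(1+s_t)$. The other two inequalities follow from $s/(1+s)\le\log(1+s)\le s$.

Suppose that each $x$ in a finite set $B$ is observed $n_x\ge1$ times, and put $D=\mathrm{diag}(\rho^2/n_x)$. Let $g$ be a linear combination of function values, and let $G=\mathrm{Var}[f_B]$ and $q=\mathrm{Cov}[f_B,g]$ before these observations. Afterwards,

$$\mathrm{Cov}[f_B,g\mid y]=D(G+D)^{-1}q,\qquad\mathrm{Var}[f_B\mid y]=D-D(G+D)^{-1}D.\tag{4}$$

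## B Proofs

Let $\pi_n(a)\propto1/\sigma_n(a)$ be a probability vector on $\mathcal A$, and let $\bar f_n=\sum_a\pi_n(a)f_a$. CTL maximizes

$$\theta_n(x)=\frac{\mathrm{Cov}_n[f_x,\bar f_n]}{\sigma_n(x)}.$$

Write $\Theta_n=\max_x\theta_n(x)$ and $\Theta_n^+=\max(\Theta_n,0)$.

### B.1 Proof of Theorem 3.1

**Lemma B.1 (The score controls the gap).** *For every finitely supported $\lambda\ge0$,*

$$\mathrm{Var}_n[\bar f_n]\le\mathrm{Var}[\bar f_n-f_\lambda]+2\|\lambda\|_1\Theta_n^+.$$

*Proof.* We have

$$\begin{aligned}\mathrm{Var}[\bar f_n-f_\lambda]&\overset{(i)}\ge\mathrm{Var}_n[\bar f_n-f_\lambda]\\&\overset{(ii)}\ge\mathrm{Var}_n[\bar f_n]-2\sum_x\lambda_x\sigma_n(x)\theta_n(x)\\&\overset{(iii)}\ge\mathrm{Var}_n[\bar f_n]-2\|\lambda\|_1\Theta_n^+,\end{aligned}$$

where (i) holds because conditioning reduces Gaussian variances, (ii) drops the term $\mathrm{Var}_n[f_\lambda]$, and (iii) uses $\lambda\ge0$ and $\sigma_n\le1$. ∎

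The next lemma is a form of the convex-hull property of weighted least squares (Ben-Tal and Teboulle, 1990).

**Lemma B.2 (Bounded weights).** *For finite $\mathcal S$ there is $\chi<\infty$, depending only on $\mathcal S$ and $a$, such that $|k_n(x,a)|\le\chi\rho^2/n_x$ whenever $n_x\ge1$.*

*Proof.* Apply (4) with $g=f_a$ and with $B$ the set of points selected so far. Cramer's rule and multilinearity of the determinant give

$$[(G+D)^{-1}q]_x=\frac{\sum_{U\ni x}\det(G_{UU}^{x\leftarrow q_U})\prod_{x'\notin U}D_{x'x'}}{\sum_{U}\det(G_{UU})\prod_{x'\notin U}D_{x'x'}}.$$

Here $U$ ranges over subsets of $B$, and the superscript means that column $x$ is replaced by $q_U$. If $G_{UU}$ is singular, a linear dependence among the points of $U$ annihilates all its columns and also $q_U$. The corresponding term of the numerator then vanishes.

The ratio is therefore a convex combination of zero and of the numbers $[G_{UU}^{-1}q_U]_x$ with $G_{UU}$ invertible. There are finitely many such numbers. ∎

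*Proof of Theorem 3.1.* Here $\bar f_n=f_a$. Put $L=\|\lambda\|_1$ and $\Delta_n=\sigma_n^2(a)-\mathrm{Var}[f_a-f_\lambda]$. We may assume $\Delta_n>0$, so that $L>0$ and $\Delta_t>0$ for all $t\le n$. By (3) and Lemma B.1, for $t<n$,

$$\Delta_{t+1}=\Delta_t-\ell_t\Theta_t^2\le\Delta_t-\frac{\ell_t\Delta_t^2}{4L^2}.$$

Thus $1/\Delta_{t+1}\ge1/\Delta_t+\ell_t/(4L^2)$. Summing gives (2), and the claim about the limit follows from $\Lambda_n\to\infty$.

For finite $\mathcal S$, choose $\lambda$ attaining $\eta_+^2(a)$ and let $n\ge2|\mathcal S|$. Some point is selected at least $n/|\mathcal S|$ times. Let $t+1\le n$ be the last round in which it is selected. Before that round it has at least $n/(2|\mathcal S|)$ observations, so Lemma B.2 and (3) give

$$\Theta_t\le\frac{2\chi\rho|\mathcal S|\sqrt{\rho^2+n}}{n}.$$

Hence $\Delta_n\le\Delta_t\le2L\Theta_t^+=O(n^{-1/2})$. Smaller $n$ are covered by enlarging $C$. ∎

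**The Gaussian example.** Convexity gives $|x-a|^2\ge|x-x^*|^2+|x^*-a|^2$ for $x\in\mathcal S$, where $|\cdot|$ is the Euclidean norm on inputs. Therefore $k(x,a)\le k(x,x^*)k(x^*,a)$.

Suppose that only $x^*$ has been observed, and let $v=\sigma_n^2(x^*)$. For $x\ne x^*$,

$$k_n(x,a)=k(x,a)-(1-v)k(x,x^*)k(x^*,a)<v\,k(x^*,a)=k_n(x^*,a),$$

and $\sigma_n^2(x)=1-(1-v)k(x,x^*)^2\ge v$. So $x^*$ is selected again, both by CTL and by the rule that maximizes $\mathrm{Cor}_n[y_x,f_a]$.

The limiting variance $1-k(x^*,a)^2$ is at least $\eta_+^2(a)$ by definition, and at most $\eta_+^2(a)$ by Theorem 3.1. Finally, RKHS functions of this kernel are real analytic. Any that vanishes on $\mathcal S$ vanishes everywhere, so $\eta(a)=0$.

### B.2 Proof of Theorem 3.2

We first rewrite CTL as a ridge regression that repeatedly adds the point with the largest standardized residual. Decompose $x=p_x+u_xa$ with $p_x\perp a$. On $a^\perp$, define

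$$P_n=I+\rho^{-2}\sum_{t\le n}p_{x_t}p_{x_t}^\top,\qquad R_n=\min_\beta\Big\{\|\beta\|^2+\rho^{-2}\sum_{t\le n}\big(u_{x_t}-\langle\beta,p_{x_t}\rangle\big)^2\Big\}.$$

Let $\hat\beta_n$ be the minimizer, and write $\|p\|_{P^{-1}}^2=\langle p,P^{-1}p\rangle$. For $p_x\ne0$, put

$$\tau_n(x)=\frac{u_x-\langle\hat\beta_n,p_x\rangle}{\|p_x\|_{P_n^{-1}}}.$$

This is unchanged when the candidate $x$ is multiplied by a positive number.

**Lemma B.3 (CTL maximizes $\tau_n$).** *We have $\sigma_n^{-2}(a)=1+R_n$ and*

$$\mathrm{Cor}_n[f_x,f_a]=\frac{\sigma_n(a)\tau_n(x)}{\sqrt{1+\sigma_n^2(a)\tau_n(x)^2}}.$$

*Proof.* With respect to $\mathbb Ra\oplus a^\perp$, the precision $\Sigma_n^{-1}$ has diagonal blocks $1+\rho^{-2}\sum_tu_{x_t}^2$ and $P_n$, and off-diagonal block $P_n\hat\beta_n$. The Schur complement of $P_n$ is $1+R_n$.

Gaussian conditioning then shows that, under the posterior, $f_x$ equals $(u_x-\langle\hat\beta_n,p_x\rangle)f_a$ plus a variable that is independent of $f_a$ and has variance $\|p_x\|_{P_n^{-1}}^2$. ∎

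**Lemma B.4 (A point cannot catch up by being sampled).** *Suppose that $x$ is observed in round $n+1$, and that $p_{x'}$ is not a positive multiple of $p_x$. If $\tau_{n+1}(x)>0$ and $\tau_{n+1}(x)\ge\tau_{n+1}(x')$, then $\tau_n(x)>\tau_n(x')$.*

*Proof.* Let $c<1$ be the cosine between $p_x$ and $p_{x'}$ in the inner product given by $P_n^{-1}$. Let $h=\|p_x\|_{P_n^{-1}}^2/(\rho^2+\|p_x\|_{P_n^{-1}}^2)$. The Sherman–Morrison formula gives

$$\tau_{n+1}(x)=\sqrt{1-h}\;\tau_n(x),\qquad\tau_{n+1}(x')=\frac{\tau_n(x')-ch\,\tau_n(x)}{\sqrt{1-c^2h}}.$$

In particular $\tau_n(x)>0$. Since $(1-ch)^2-(1-h)(1-c^2h)=h(1-c)^2>0$, the inequality $\tau_n(x')\ge\tau_n(x)$ would imply $\tau_{n+1}(x')>\tau_{n+1}(x)$. ∎

*Proof of Theorem 3.2.*

**Step 1: The pool and the intended run.** Fix positive integers $m_1,\dots,m_J$. Let $a=(0,0,0,1)$, and let the pool consist of

$$v^\pm=\tfrac15(0,0,\pm4,3),\qquad d_j^\pm=\frac{(\pm1,z_j,0,u_j)}{\sqrt{1+z_j^2+u_j^2}}\quad(1\le j\le J),$$

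with $z_j,u_j>0$ to be chosen. The intended run has $J$ blocks. Block $j$ repeats $m_j$ times the following: observe $d_j^+$ and $d_j^-$, in either order.

After an even number of rounds of this run, symmetry gives $P=\mathrm{diag}(X,Y,1)$ and $\hat\beta=(0,\beta,0)$. Consequently

$$\tau(v^\pm)=\frac34,\qquad\tau(d_i^\pm)=\frac{u_i-\beta z_i}{\sqrt{1/X+z_i^2/Y}}.$$

Let $X_j,Y_j,\beta_j$ be the values after block $j$, starting from $X_0=Y_0=1$ and $\beta_0=0$. With

$$h_j=\frac{2m_j}{\rho^2(1+z_j^2+u_j^2)},\tag{5}$$

they satisfy

$$X_j=X_{j-1}+h_j,\qquad Y_j=Y_{j-1}+h_jz_j^2,\qquad Y_j\beta_j=Y_{j-1}\beta_{j-1}+h_jz_ju_j.$$

Define $F_j(z)=\beta_jz+\sqrt{1/X_j+z^2/Y_j}$. After block $j$, the quantity $\tau(d_i^\pm)-1$ has the sign of $u_i-F_j(z_i)$.

**Step 2: The parameters.** Given the first $j-1$ blocks and a trial value $h_j>0$, set

$$\alpha_j=\frac{h_j}{X_{j-1}},\qquad z_j^2=\frac{Y_{j-1}}{X_{j-1}\big(1+\sqrt{2+2\alpha_j}\big)},\qquad u_j=F_{j-1}(z_j).$$

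The product $h_j(1+z_j^2+u_j^2)$ is continuous in $h_j$. It tends to $0$ as $h_j\to0$ and to $\infty$ as $h_j\to\infty$, so we can choose $h_j$ to satisfy (5). By induction, $\beta_j\ge0$ and $u_j>0$.

Put

$$b_j=\frac{h_jz_j^2}{Y_{j-1}}=\frac{\alpha_j}{1+\sqrt{2+2\alpha_j}}<\frac{\alpha_j}2.$$

Then $X_j=(1+\alpha_j)X_{j-1}$ and $Y_j=(1+b_j)Y_{j-1}$. We drop the index from $\alpha_j$ and $b_j$ when it is clear.

After a fraction $\omega\in[0,1]$ of the pairs in block $j$, the residual $u_j-\beta z_j$ equals $r(\omega)=r(0)/(1+\omega b)$. Here $r(0)>0$ and $h_jr(0)^2=\alpha+b$. Therefore

$$\tau(d_j^\pm)^2=\frac{(\alpha+b)(1+\omega\alpha)}{(1+\omega b)(\alpha+b+2\omega\alpha b)}.$$

The numerator and denominator agree at $\omega=0$. At $\omega=1$ their difference is $(\alpha-b)^2-2b^2(1+\alpha)$, which vanishes by the choice of $z_j$. The numerator is affine in $\omega$ and the denominator is convex. Hence

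$$\tau(d_j^\pm)\ge1\ \text{ for }\omega\in[0,1],\qquad u_j=F_{j-1}(z_j)=F_j(z_j).\tag{6}$$

In particular, the current pair beats $v^\pm$ at all even times of its block.

**Step 3: Comparison between blocks.** The sequence $z_j$ is strictly decreasing, because

$$z_{j+1}^2<\frac{Y_j}{(1+\sqrt2)X_j}=z_j^2\,\frac{1+\alpha+\sqrt{2+2\alpha}}{(1+\alpha)(1+\sqrt2)}<z_j^2.$$

As a function of $y=z^{-2}$, for $z>0$, the quantity $(F_j(z)-F_{j-1}(z))/z$ has derivative

$$\tfrac12\big(yX_j+X_j^2/Y_j\big)^{-1/2}-\tfrac12\big(yX_{j-1}+X_{j-1}^2/Y_{j-1}\big)^{-1/2}.$$

This is negative, since $X_j>X_{j-1}$ and $(1+\alpha)^2>1+b$. By (6), it follows that $F_j(z)-F_{j-1}(z)$ has the sign of $z-z_j$.

For fixed $i$, the sequence $j\mapsto F_j(z_i)$ therefore decreases strictly until $j=i-1$, equals $u_i$ at $j=i-1$ and $j=i$, and then increases strictly. So after block $j$, every decoy has $\tau\le1$, with equality exactly for the pairs $j$ and $j+1$, when these exist.

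**Step 4: Comparison within a block.** Fix $i\ne j$, and put $\kappa=z_j/z_i$ and $\delta=\kappa u_i-u_j$. The point $d_i^\pm$ is a positive multiple of $(\pm\kappa,z_j,0,u_j+\delta)$. Hence, during block $j$,

$$q(\omega):=\frac{\tau(d_i^\pm)}{\tau(d_j^\pm)}=\frac{1+\delta/r(\omega)}{\sqrt{1+(\kappa^2-1)\varphi(\omega)}},\qquad\varphi(\omega)=\frac{\alpha+\omega\alpha b}{\alpha+b+2\omega\alpha b}.$$

Both $r$ and $\varphi$ are strictly decreasing, the latter because $b<\alpha$. Step 3 gives $q(0)\le1$ and $q(1)\le1$. Suppose that $q(\omega)\ge1$ for some $\omega\in(0,1)$.

- If $i>j$, then $\kappa>1$, which forces $\delta>0$. The numerator of $q$ increases and its denominator decreases, so $q(1)>1$.
- If $i<j$, then $\kappa<1$, and $q(0)\le1$ forces $\delta<0$. The numerator decreases and is positive at $\omega$, while the denominator increases. So $q(0)>1$.

Both cases are contradictions. At even times strictly inside block $j$, the only maximizers are therefore $d_j^\pm$.

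**Step 5: Odd times and ties.** At an odd time of the intended run, the next intended point is the mirror image of the last one. Once observed, it is a maximizer with $\tau\ge1$, by Steps 2–4. No two pool points have positively proportional components $p_x$. By Lemma B.4, it was therefore the unique maximizer at the odd time.

Apart from ties between mirror images, the only ties are between the pairs $j-1$ and $j$ at the start of block $j$. To remove them, increase $u_J,u_{J-1},\dots,u_2$ slightly, in this order, renormalizing each time.

Increasing $u_j$ changes no state before block $j$. It leaves the earlier ties intact and resolves the tie at the start of block $j$ in favor of $d_j^\pm$. If the increase is small enough, it preserves the finitely many strict comparisons already established. After these perturbations, every run of CTL begins with an intended run.

**Step 6: The variance.** We prove a strict bound for the unperturbed pool, which then survives small perturbations.

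Block $j$ increases $R$ by $h_jr(0)^2/(1+b)=(\alpha+b)/(1+b)<\frac32\alpha_j$. We have $z_j^2<1/2$ and $0<u_j\le F_0(z_j)=\sqrt{1+z_j^2}$. So (5) gives

$$\frac{2m_j}{3\rho^2}<h_j<\frac{2m_j}{\rho^2}.$$

Let $M_j=m_1+\dots+m_j$, and suppose that $m_1=1$ and $m_j\le M_{j-1}$ for $j\ge2$. Then $\alpha_1<2/\rho^2$. For $j\ge2$, the inequality $s\le\log_2(1+s)$ on $[0,1]$ gives

$$\alpha_j<\frac{3m_j}{M_{j-1}}\le3\log_2\frac{M_j}{M_{j-1}}.$$

By Lemma B.3,

$$\sigma_{2M_J}^{-2}(a)<1+3\rho^{-2}+\tfrac92\log_2M_J\le1+3\rho^{-2}+7\log M_J.$$

For the small pool, take $m_j=M_{j-1}$ for $j\ge2$ and $J=\lfloor\log_2n\rfloor+1$. For the run without repetitions, take $m_j=1$ and $J=n$. In both cases $M_J\le n\le2M_J$, and the theorem follows from the monotonicity of the variance. ∎

### B.3 Proof of Theorem 3.3

Let $\mathcal R\subseteq\mathcal S$ be the set of points selected infinitely often, so that $\mathcal E$ consists of the finitely many observations outside $\mathcal R$. The matrix $\tilde K=\mathrm{Var}[f_{\mathcal S}\mid\mathcal E]$ is positive definite. The next lemma allows several targets.

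**Lemma B.5 (Limiting scores).** *Let $\mathcal S$ be finite with $K$ invertible, and suppose that $\pi_n\to\pi$. Put $\bar f=\sum_a\pi(a)f_a$. Define $\lambda$ by $\lambda_{\mathcal R}=\tilde K_{\mathcal{RR}}^{-1}\mathrm{Cov}[f_{\mathcal R},\bar f\mid\mathcal E]$ and $\lambda=0$ outside $\mathcal R$. Then*

$$\theta_n(x)=\frac{\rho\,(\lambda_x+o(1))}{\sqrt{n_x}}\qquad(x\in\mathcal R),\tag{7}$$

$$\mathrm{Cov}[f_x,\bar f-f_\lambda\mid\mathcal E]\le0\quad(x\in\mathcal S),\quad\text{with equality for }x\in\mathcal R.\tag{8}$$

*Proof.* For large $n$, condition first on $\mathcal E$ and then apply (4) with $B=\mathcal R$, noting that $D\to0$. For $x\in\mathcal R$ this gives $\mathrm{Cov}_n[f_x,\bar f_n]=(\lambda_x+o(1))\rho^2/n_x$ and $\sigma_n^2(x)=(1+o(1))\rho^2/n_x$. This proves (7).

All late selections lie in $\mathcal R$, so $\Theta_n\to0$. For every $x\in\mathcal S$ we have $\mathrm{Cov}_n[f_x,\bar f_n]\le\Theta_n^+$. The left side converges to $\mathrm{Cov}[f_x,\bar f\mid\mathcal E,f_{\mathcal R}]$, which is the covariance in (8). Equality on $\mathcal R$ holds by the definition of $\lambda$. ∎

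*Proof of Theorem 3.3.* Take $\lambda$ from Lemma B.5, with $\bar f=f_a$.

**The limit.** By (3), observing $x$ multiplies $k_n(x,a)$ by a positive number. Since $\Theta_0>0$, it follows that $\Theta_n>0$ for all $n$. Evaluating (7) along the times at which $x$ is selected gives $\lambda\ge0$.

If $\lambda=0$, then (4) makes all scores on $\mathcal R$ exactly zero for large $n$, contradicting $\Theta_n>0$. So $\lambda\ne0$. The conditions $\lambda\ge0$ and (8) are the optimality conditions of the strictly convex program in the theorem. Hence $\lambda$ is its minimizer.

**The frequencies.** Let $x,x'\in\mathcal R$ with $\lambda_{x'}>0$. Compare their scores at the last selection of $x$ within the first $n$ rounds. That time tends to infinity with $n$, and the count of $x'$ can only grow afterwards. So (7) gives

$$\frac{\lambda_x+o(1)}{\sqrt{n_x-1}}\ge\frac{\lambda_{x'}+o(1)}{\sqrt{n_{x'}}}.$$

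Thus $\limsup n_x/n_{x'}\le\lambda_x^2/\lambda_{x'}^2$. When $\lambda_x>0$, the same bound holds with $x$ and $x'$ exchanged. This proves $n_x/n\to\lambda_x^2/\|\lambda\|_2^2$.

**The rate.** Given $\mathcal E$, the variable $f_a-f_\lambda$ is independent of $f_{\mathcal R}$ and of the remaining noise. By (4), for large $n$,

$$\sigma_n^2(a)-\sigma_\infty^2=\mathrm{Var}_n[f_\lambda]=\sum_{x:\lambda_x>0}\frac{\rho^2\lambda_x^2}{n_x}+O(n^{-2}).$$

Each summand is asymptotic to $\rho^2\|\lambda\|_2^2/n$.

**Consistency.** The variable $f_a-f_w$ has variance $\eta^2(a)$ and is independent of $f_{\mathcal S}$ and the noise. Hence

$$\sigma_\infty^2=\eta^2(a)+\min_{\lambda\ge0}\,(w-\lambda)^\top\tilde K(w-\lambda).$$

The minimum is zero exactly when $w\ge0$, and then $\lambda=w$. ∎

### B.4 Proof of Theorem 3.4

For a finite set $U$ with inverse kernel matrix $Q$, the kriging weights of $a\in U$ from $U\setminus\{a\}$ are $-Q_{ax}/Q_{aa}$. So condition 3 says that all kriging weights are non-negative. The implication $1\Rightarrow2$ is trivial.

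**$2\Rightarrow3$.** Given $U$, add a positively correlated partner for each of its points to obtain $U'$. Theorem 3.3 applies to each $a\in U'$ with pool $U'\setminus\{a\}$. It shows that the inverse kernel matrix $Q$ of $U'$ has non-positive off-diagonal entries.

Removing a point $z$ replaces $Q_{xx'}$ by $Q_{xx'}-Q_{xz}Q_{zx'}/Q_{zz}$, which preserves this property. Hence it holds for $U$.

**$3\Rightarrow1$.** Each $\sigma_n(a)$ decreases to a limit that is at least $\eta(a)>0$. So $\pi_n$ converges to some $\pi>0$, and Lemma B.5 applies. Let $w^a\ge0$ be the kriging weights of $a$, and put $\bar w=\sum_a\pi(a)w^a$.

By (8), the vector $\tilde K(\bar w-\lambda)$ is zero on $\mathcal R$ and non-positive elsewhere. Outside $\mathcal R$ we have $\bar w-\lambda=\bar w\ge0$. Hence $(\bar w-\lambda)^\top\tilde K(\bar w-\lambda)\le0$, and so $\bar w=\lambda$.

Every $w^a$ is therefore supported on $\mathcal R$, which gives $\sigma_n^2(a)-\eta^2(a)=\mathrm{Var}_n[f_{w^a}]\to0$.

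**Stationary kernels.** Let the spectral density $\hat k$ be bounded away from zero on the ball $B(0,2r)$. Then $k$ is strictly positive definite, and continuity provides positively correlated partners. We use two standard expressions for the complex RKHS norm, which we take to be infinite outside the RKHS:

$$\|g\|_k^2=\sup_{U\text{ finite}}g_U^*K_{UU}^{-1}g_U=c\int\frac{|\hat g|^2}{\hat k}.$$

Choose a nonzero Schwartz function $g\ge0$ with $\hat g$ supported in $B(0,r)$, for example the square of a real band-limited function. Let $g_\omega(x)=g(x)e^{i\omega\cdot x}$. Under condition 3, on every finite set,

$$g_\omega^*Qg_\omega=g^\top Qg+\sum_{x\ne x'}|Q_{xx'}|\,g(x)g(x')\big(1-\cos(\omega\cdot(x-x'))\big).$$

For positive integers $m$ we have $1-\cos ms\le m^2(1-\cos s)$, and hence $\|g_{m\omega}\|_k\le m\|g_\omega\|_k$. The norms $\|g_\omega\|_k$ are bounded for $|\omega|\le r$. It follows that $\|g_\omega\|_k\le C(1+|\omega|)$ for all $\omega$. By Cauchy–Schwarz,

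$$\int_{B(\omega,r)}\hat k\ \ge\ \frac{c\,\big(\int|\hat g|\big)^2}{\|g_\omega\|_k^2}\ \ge\ \frac{c'}{(1+|\omega|)^2}.$$

The left side is integrable in $\omega$ because $\hat k$ is. The right side is not integrable when $d\ge2$. When $d=1$, the inequality excludes the Gaussian kernel. It also excludes Matérn kernels with $\nu>1/2$, for which $\hat k\propto(1+\omega^2)^{-\nu-1/2}$ after rescaling.

Finally, let $d=1$ and $s=\nu+\frac12\le1$. For $s=1$, the squared norm of a real function $g$ is proportional to $\int(g^2+g'^2)$. For $s<1$, the identity $y^s\propto\int_0^\infty(1-e^{-ty})t^{-1-s}\,dt$ gives

$$\|g\|_k^2\propto\int_0^\infty\big(\|g\|_{L^2}^2-e^{-t}\langle g,H_t*g\rangle_{L^2}\big)\,t^{-1-s}\,dt,$$

where $H_t\ge0$ is the heat kernel. In both cases $\||g|\|_k\le\|g\|_k$.

Apply this to the minimum-norm function that equals $1$ at $x$, $-1$ at $x'$, and $0$ on the rest of $U$. We obtain $Q_{xx}+Q_{x'x'}+2Q_{xx'}\le Q_{xx}+Q_{x'x'}-2Q_{xx'}$, which is condition 3. ∎

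### B.5 Proof of Proposition 3.5

Write $\mu_n(a)=\sum_tc_ty_t$ with deterministic coefficients, and $f^\star=\langle\xi,\cdot\rangle$. The mean squared error is $\langle\xi,a-\sum_tc_tx_t\rangle^2+\rho^2\|c\|_2^2$. Its supremum over $\|\xi\|\le1$ is $\|a-\sum_tc_tx_t\|^2+\rho^2\|c\|_2^2=\sigma_n^2(a)$.

For the lower bound, take $\xi=\pm\Sigma_na/\sigma_n(a)$. Then $f^\star(a)=\pm\sigma_n(a)$, and

$$\|\xi\|^2+\rho^{-2}\sum_{t\le n}f^\star(x_t)^2=\langle\xi,\Sigma_n^{-1}\xi\rangle=1.$$

Both functions lie in the unit ball, and their mean label vectors are at distance at most $2\rho$. Every test between them therefore has average error probability at least $\mathbb P[\mathcal N(0,1)>1]>0.15$. An estimate with error below $\sigma_n(a)$ identifies the sign. ∎

### B.6 Proofs for Section 4

*Proof of Proposition 4.1.* Let $c_a=k_t(x_{t+1},a)/\sigma_t(x_{t+1})$, so that $\Theta_t=\sum_a\pi_t(a)c_a$. Then

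$$\sum_a\big(\sigma_t(a)-\sigma_{t+1}(a)\big)\overset{(i)}\ge\frac{\ell_t}2\sum_a\frac{c_a^2}{\sigma_t(a)}\overset{(ii)}\ge\frac{\ell_t}2|\mathcal A|\,\Theta_t^2,$$

where (i) uses $\sigma_{t+1}^2(a)=\sigma_t^2(a)-\ell_tc_a^2$, and (ii) uses Jensen's inequality and $\sum_a1/\sigma_t(a)\ge|\mathcal A|$.

Summing gives $\sum_{t<n}\ell_t\Theta_t^2\le2$. So $\Theta_t^+\le\sqrt{2/\Lambda_n}$ for some $t<n$. Apply Lemma B.1 at that time with $\lambda=\sum_a\pi_t(a)\lambda^a$. By convexity, $\|\lambda\|_1\le L$ and $\mathrm{Var}[\bar f_t-f_\lambda]\le\epsilon$. Since $\mathrm{Var}_n[\bar f_t]\le\mathrm{Var}_t[\bar f_t]$, the first claim follows.

For the second claim, let $s$ be the normalized sum of the targets, and suppose that only $s$ has been observed. All targets then have variance $1-(1-\sigma_n^2(s))/m>1-1/m$. Hence $\bar f_n$ is a positive multiple of $f_s$. By Cauchy–Schwarz for the positive definite form $\Sigma_n$, the point $s$ is the unique maximizer of $\theta_n$. The claim follows by induction. ∎

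*Proof of Proposition 4.2.* Squaring a score is equivalent to running the unsquared rule on $\mathcal S\cup-\mathcal S$, where every signed $\lambda$ becomes non-negative. So it suffices to treat the first and third rows. The first is Theorem 3.1.

For the third, let $\Theta_t'=\max_xk_t(x,a)/\sqrt{\rho^2+\sigma_t^2(x)}$. The proof of Lemma B.1 gives $\Delta_t\le2L\sqrt{1+\rho^2}\,\max(\Theta_t',0)$, and (3) gives $\Delta_{t+1}=\Delta_t-\Theta_t'^2$. The same recursion completes the bound. The Gaussian example of Appendix B.1 shows that the sign restriction is needed.

For the lower bound on the second rule, let $J\ge1$ be the least integer with $4^J\ge n/\rho^2$. Take orthonormal vectors $a,e,e_0,\dots,e_J$, and put

$$p_j=\sum_{i=0}^j2^{-i}e_i,\qquad u_j=13\sum_{i=0}^j2^{-i}.$$

The pool consists of $(a\pm e)/\sqrt2$ and the normalizations of the decoys $p_j+u_ja$ for $0\le j\le J$. All pairwise similarities are non-negative. By Lemma B.3, the rule maximizes $|\tau|$.

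Suppose that at most $n$ observations have been made, all at decoys. Then $(a\pm e)/\sqrt2$ have $\tau=1$. We show that the largest $|\tau|$ among the decoys, denoted $\tau^*$, exceeds $1$.

Let $N_i$ be the count of decoy $i$ divided by $\rho^2(\|p_i\|^2+u_i^2)$, and let $W_j=\sum_{i\ge j}N_i$. Let $j\ge1$ be minimal with $W_j\le4^j$. Such a $j\le J$ exists because $W_J\le n/\rho^2$. We claim that

$$\|p_i\|_{P^{-1}}\le4\cdot2^{-j}\qquad(i\ge j-1).$$

For $j=1$, this follows from $\|p_i\|\le2$ and $P\succeq I$. For $j>1$, let $\bar p=\sum_{i\ge j-1}N_ip_i/W_{j-1}$. Jensen's inequality gives $P\succeq W_{j-1}\bar p\bar p^\top$, so $\|\bar p\|_{P^{-1}}\le W_{j-1}^{-1/2}<2^{1-j}$. The points $p_i$ with $i\ge j-1$ have diameter at most $2^{1-j}$, and the claim follows.

The residuals $r_i=u_i-\langle\hat\beta,p_i\rangle$ thus satisfy $|r_i|\le4\tau^*2^{-j}$ for $i\ge j-1$. The normal equations $\hat\beta=\sum_iN_ir_ip_i$ then give

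$$|\langle\hat\beta,e_j\rangle|\le2^{-j}W_j\cdot4\tau^*2^{-j}\le4\tau^*.$$

Since $r_j-r_{j-1}=2^{-j}(13-\langle\hat\beta,e_j\rangle)$, we obtain $13\le12\tau^*$.

By induction, the first $n$ selections are all decoys. The vector $\beta=13\sum_ie_i$ fits every decoy exactly, so $R_n\le169(J+1)$. Lemma B.3 now gives $\sigma_n^2(a)\ge1/(1+169(J+1))=\Omega(1/\log n)$. ∎
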